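\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\we}{\widetilde{w}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eqdef}{\overset{\Delta}{=}}
\newcommand{\tran}{{\sf T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{The Price of Learning the Sampling Probabilities\\ in Federated Learning: A Three-Sample Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal probabilities for sampling agents in federated learning are unknown, so implementations replace them by scores that the agents report when they participate. A score that is small by chance then postpones its own correction. We determine the cost of this feedback. For the implementable form of importance sampling federated averaging with step-size $\mu$, the steady-state mean-square error has exact order $\mu$, $\mu\log(1/\mu)$, $\mu^{\theta-1}$ or $1$, according to the lower-tail exponent $\theta$ of the scores. In generic streaming least-squares problems, the usual $O(\mu)$ guarantee holds if and only if every agent uses at least three samples per iteration. We then find the asymptotically exact error of rules that sample agents by a function of their last $\theta$ reported values, and solve the minimax problem over these rules. When the ideal probabilities can gain a factor $G$ over uniform sampling, the best rule falls short of them by a factor of order $\sqrt G$ for $\theta=1$, of order $\log G$ for $\theta=2$, and by an explicit constant for $\theta\ge3$. The constant is $\pi/2$ for three Gaussian samples.
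\end{abstract}

\noindent\textbf{Index Terms:} federated learning, adaptive importance sampling, stale scores, steady-state error, minimax optimality

\section{Introduction and Related Material}

A stochastic gradient method visits a small part of the data at each step, and its accuracy depends on how that part is chosen. Sampling in proportion to the size of the gradients, and reweighting to remove the bias, can reduce the error by a large factor \cite{needell,zhaozhang,yuan}. The difficulty is that these sizes are observed only for the items that get sampled.

This difficulty is acute in federated learning \cite{mcmahan}, where a server contacts $L$ out of $K$ agents per iteration in order to compute
\begin{equation}
w^o\eqdef\argmin_w P(w),\qquad P(w)\eqdef\frac1K\sum_{k=1}^K P_k(w),
\end{equation}
and $P_k$ is the risk of agent $k$. Rizk, Vlaski and Sayed \cite{rizk,rizkj} introduced importance sampling federated averaging (ISFedAvg). They proved an $O(\mu)$ error bound for fixed probabilities and found the probabilities that minimize it. These depend on $w^o$ and on all the agents. They therefore proposed an implementable rule, in which the participants divide their combined probability among themselves in proportion to freshly computed scores. The rule performs well in their simulations, but their convergence theorem does not cover it.

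Sampling by the last observed score is also the basis of prioritized experience replay \cite{schaul} and online batch selection \cite{loshchilov}. The available theory limits the feedback between scores and sampling in various ways. In \cite{chen}, every available agent reports a current norm. The practical variants in \cite{delta} use only the sampled agents, and their bounds contain an extra factor controlled by a boundedness assumption. The method of \cite{srg} stores old gradient norms, imposes a floor on the probabilities, and discards updates at random so that all entries are refreshed at the same rate. Its authors note that the last device is crucial to their proof. Online-learning samplers \cite{borsos,osmd} have regret guarantees, but they use the whole history and enforce exploration.

To our knowledge, these works leave two questions open. Does the implementable ISFedAvg rule keep the $O(\mu)$ guarantee? And what is the optimal way to sample from recent, noisy scores? Theorem~\ref{thm:main} answers the first with matching upper and lower bounds for the coupled recursion of model and probabilities. It allows local epochs and uses no floor. Theorems~\ref{thm:exact} and~\ref{thm:minimax} answer the second for rules that weight each agent by a function of its latest reports.

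A simple calculation shows the mechanism. Suppose that an agent's participation probability is reset to an independent copy of a random variable $q$ whenever it participates. The value $q$ is then kept for $1/q$ iterations on average. The gradient noise is governed by the inverse probability, whose time average is therefore
\begin{equation}
\frac{\E q^{-2}}{\E q^{-1}}\qquad\text{rather than}\qquad \E q^{-1}.
\end{equation}
If $\Prob(q\le x)\asymp x^\theta$, this is finite only for $\theta>2$. The effect is the inspection paradox of renewal theory, which also drives Bouchaud's trap model \cite{bouchaud}. In ISFedAvg the resets are not independent. The agents share a conserved mass, as in energy exchange models \cite{kmp}, and groups of unlikely agents can be sampled together repeatedly. Lemma~\ref{lem:second} controls this. Negative moments of variance estimates also appear in Neyman allocation with small pilots \cite{cai}, and they produce a three-sample threshold in sequential point estimation \cite{starr}.

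\section{Algorithm Description}

Let $2\le L\le K$. We omit the iteration index, and a prime marks the value after the iteration. The server holds a model $w$ and a positive probability vector $p$. It draws nonnegative integer counts $n_k$ such that, given the past,
\begin{equation}
\sum_{k}n_k=L,\qquad \E n_k=Lp_k,
\end{equation}
and contacts the set $\Ls=\{k:n_k\ge1\}$. One example is $L$ independent draws. Another is the Hartley--Rao design \cite{hartley} adopted in \cite{rizk}. There the agents, in uniformly random order, occupy consecutive intervals of lengths $Lp_k$ in $[0,L)$, and $n_k$ counts the points of $d+\mathbb Z$ in the interval of agent $k$, with $d$ uniform on $[0,1)$. This is sampling without replacement when all $Lp_k\le1$. The counts keep it well defined when an update makes $Lp_k>1$.

Let $g_k(w;x)$ be the gradient estimate of agent $k$ on a mini-batch $x$. Mini-batches are independent across agents, epochs and iterations, are independent of the draws, and have a fixed law for each agent. This includes streaming data, as well as any fixed importance sampling design on a local dataset. We write
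\begin{equation}
\gamma_k\eqdef\frac{\mu}{Kp_k},\qquad \widehat g_k(w)\eqdef\frac1{E_k}\sum_{e=1}^{E_k}g_k(w;x_{k,e}),\qquad p(S)\eqdef\sum_{k\in S}p_k .
\end{equation}
Each participant computes a score $\xi_k>0$ from $w$ and its current mini-batches. The rule of \cite{rizk}, which we call the \emph{exchange rule}, is
\begin{equation}\label{eq:exchange}
p_k'=p(\Ls)\,\rho_k,\qquad \rho_k\eqdef\frac{\xi_k}{\sum_{\ell\in\Ls}\xi_\ell},\qquad k\in\Ls,
\end{equation}
with $p_k'=p_k$ for the other agents. We add a projection $\Pi$ onto a compact convex set $\W\subset\mathbb R^M$. It ensures that the losses we find are not caused by rare excursions of unbounded size.

\begin{algorithm}[h]
\caption{(ISFedAvg with learned probabilities)}\label{alg}
\begin{algorithmic}
\STATE \textbf{initialize} $w\in\W$ and $p_k=1/K$
\FOR{each iteration}
\STATE draw the counts $n_1,\dots,n_K$
\FOR{each agent $k\in\Ls$}
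\STATE $w_{k,0}=w$ and $w_{k,e}=\Pi\big[w_{k,e-1}-(\gamma_k/E_k)\,g_k(w_{k,e-1};x_{k,e})\big]$ for $e=1,\dots,E_k$
\STATE return $w_{k,E_k}$ and $\xi_k$
\ENDFOR
\STATE set $w'=\frac1L\sum_k n_kw_{k,E_k}$ and update $p$ by \eqref{eq:exchange}
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a process $X_i$, let $\av X$ be the limit of $T^{-1}\sum_{i\le T}\E X_i$ along an arbitrary free ultrafilter. Our bounds do not depend on the ultrafilter, so they hold for both the lower and the upper limit. We often use that $\av{X'-X}=0$ for bounded $X$. With $\we=w-w^o$, the steady-state mean-square deviation is
\begin{equation}
\MSD\eqdef\av{\|\we\|^2}.
\end{equation}

\section{Algorithm Convergence}

In statements about one iteration, $\E$ and $\Prob$ are conditional on the past. In this section the positive constants $c,C$ may depend on $K$, $L$ and the problem, but not on $\mu$ or the current state.

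\subsection{Modeling Conditions}

\begin{assumption}\label{as:risk}
The risk $P$ is $\nu$-strongly convex on $\W$. Its minimizer $w^o$ is interior to $\W$, and $P$ has a Hessian $H$ at $w^o$. On $\W$ we have $\E g_k(w;x)=\nabla P_k(w)$ and
\begin{equation}
\|g_k(w;x)\|\le\delta_k(x),\qquad \|g_k(w_1;x)-g_k(w_2;x)\|\le\delta_k(x)\|w_1-w_2\|,\qquad \E\delta_k(x)^4<\infty .
\end{equation}
\end{assumption}

\noindent We say that the gradients have \emph{full support} if the law of $g_k(w;x)$ has support $\mathbb R^M$ for every $k$ and $w\in\W$. This is needed only for lower bounds. Next, an unlikely agent must have some chance of being sampled together with likely ones.

\begin{assumption}\label{as:design}
There is $\kappa>0$ such that, for all $p$ and $k$,
\begin{equation}
\Prob\big(k\in\Ls,\ p(\Ls\setminus\{k\})\ge\kappa(1-p_k)\big)\ge\kappa\,p_k(1-p_k).
\end{equation}
\end{assumption}

\noindent Both designs above satisfy this with $\kappa=1/K!$. Let $j$ be a most likely agent other than $k$, so that $p_j\ge(1-p_k)/K$. Independent draws select both $k$ and $j$ with probability at least $p_kp_j$. In the Hartley--Rao design, $d+\mathbb Z$ contains a point $t$ of $[\max\{0,Lp_k-1\},\min\{Lp_k,L-1\})$ with probability $\min\{Lp_k,1,L-Lp_k\}\ge p_k(1-p_k)$. Place $k$ first, so that it covers $t$, and slide $j$ through the remaining positions. No other remaining interval is longer than that of $j$, so the successive intervals of $j$ cover $[Lp_k,L)$, which contains $t+1$. Thus at least one of the $K!$ orders selects both agents.

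\begin{assumption}\label{as:score}
There is $\theta>0$ such that, for all $k$, $w\in\W$ and $x>0$,
\begin{equation}
\Prob(\xi_k\le x)\le Cx^\theta,\qquad \E\xi_k^\theta\le C .
\end{equation}
\end{assumption}

\noindent We call agent $k$ \emph{critical} if also $\Prob(\xi_k\le x)\ge cx^\theta$ for all $w\in\W$ and $x\le1$. Given a set $\Ls$ with at least two members, the scores are independent, and the shares satisfy
\begin{align}
&\Prob(\rho_k\le x)\le Cx^\theta, \label{eq:S1}\\
&\Prob(\rho_k\le x)\ge cx^\theta &&\text{for critical $k$ and $x\le1$},\label{eq:S2}\\
&\E\rho_j^{-s}\rho_k^{-b}\le C(b) &&\text{for $j\ne k$ and $s,b>0$ with $s+b=\theta$}.\label{eq:S3}
\end{align}
For \eqref{eq:S1}, note that $\rho_k\le x\le\frac12$ implies $\xi_k\le2x\sum_{\ell\ne k}\xi_\ell$. For \eqref{eq:S2}, use $\rho_k\le\xi_k/\xi_j$ and $\Prob(\xi_j\ge c)\ge\frac12$. For \eqref{eq:S3}, bound the product by $C\sum_\ell\xi_\ell^\theta\xi_j^{-s}\xi_k^{-b}$ and use that the scores have bounded moments of every order in $(-\theta,\theta]$.

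\subsection{Main Convergence Result}

We first relate the error to the probabilities. Let $\Delta_k=w_{k,E_k}-w$, which we define for every agent whether or not it is sampled, and let $\Delta=w'-w$. Let $\bar\delta_k=E_k^{-1}\sum_e\delta_k(x_{k,e})$, and let $2r_0$ be the distance from $w^o$ to the boundary of $\W$. For a threshold $\gamma_0\ge1$, put
\begin{equation}
R\eqdef\sum_kp_k\min\{\gamma_k^2,\gamma_k\}\le\mu,\qquad N\eqdef\sum_kp_k\gamma_k^2\one\{\gamma_k\le\gamma_0\}\le\gamma_0\mu .
\end{equation}

\begin{lemma}[\textbf{Estimates for one iteration}]\label{lem:step}
Under Assumption~\ref{as:risk}, for any rule that updates $p$, we have $\|\Delta_k\|\le\gamma_k\bar\delta_k$ and
\begin{align}
\|\Delta_k+\gamma_k\widehat g_k(w)\|&\le C\min\{\gamma_k\bar\delta_k,\gamma_k^2\bar\delta_k^2\}\quad\text{if }\|\we\|\le r_0,\label{eq:lin}\\
\mu\,\MSD&\le C\av R.\label{eq:up}
\end{align}
If the gradients have full support, then also
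\begin{equation}\label{eq:low}
\av N\le C(\gamma_0)\big(\mu\,\MSD+\av{R\|\we\|}\big).
\end{equation}
\end{lemma}

\begin{proof}
The projection is nonexpansive, so all local iterates lie within $\gamma_k\bar\delta_k$ of $w$. The left side of \eqref{eq:lin} is thus at most $2\gamma_k\bar\delta_k$, which suffices when $\gamma_k\bar\delta_k>r_0$. Otherwise the projection does not act, and the Lipschitz condition gives the further bound $\gamma_k^2\bar\delta_k^2$.

Expand the squared distance to $w^o$ at each local step. Since $v\mapsto(v-w^o)^\tran\nabla P_k(v)$ is Lipschitz on $\W$, we obtain for $\gamma_k\le1$
\begin{equation}\label{eq:local}
\E\|\we+\Delta_k\|^2\le\|\we\|^2-2\gamma_k\we^\tran\nabla P_k(w)+C\min\{\gamma_k^2,\gamma_k\}.
\end{equation}
For $\gamma_k>1$ this holds because $\W$ is bounded. By convexity,
\[
\E\|\we'\|^2\le\sum_kp_k\E\|\we+\Delta_k\|^2\le(1-2\mu\nu)\|\we\|^2+CR,
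\]
and averaging gives \eqref{eq:up}.

For \eqref{eq:low}, write $\Var$ for the trace of the covariance. On $\{\|\we\|\le r_0\}\times(0,\gamma_0]$, the function $(w,\gamma_k)\mapsto\Var(\Delta_k)/\gamma_k^2$ is continuous, and it is positive by full support. By \eqref{eq:lin} it tends uniformly to the continuous positive function $\Var(\widehat g_k(w))$ as $\gamma_k\to0$. Hence it is bounded below by some $c(\gamma_0)$. For $\|\we\|\le r_0$, conditioning on the counts now gives
\[
\E\|\Delta\|^2\ge L^{-2}\sum_k\E n_k^2\,\Var(\Delta_k)\ge c(\gamma_0)N,
\]
while \eqref{eq:lin} gives $\E\Delta=-\mu\nabla P(w)+O(R)$. Therefore
\[
\E\|\we'\|^2-\|\we\|^2\ge c(\gamma_0)N-C(\gamma_0)\big(\mu\|\we\|^2+R\|\we\|\big).
\]
The same inequality holds for $\|\we\|>r_0$, since $\E\|\Delta\|\le C\mu$ and $N\le\gamma_0\mu$. Averaging completes the proof.
\end{proof}

\noindent It remains to find how long the probabilities stay near zero. Order them as $p_{(1)}\le\dots\le p_{(K)}$. Any exchange involves a mass of at least $p_{(2)}$, and the next lemma shows that this mass is seldom small.

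\begin{lemma}[\textbf{Moment of the second smallest probability}]\label{lem:second}
Under Assumptions~\ref{as:design} and~\ref{as:score} with $\theta>1$, the exchange rule satisfies $\av{p_{(2)}^{1-\theta}}\le C$.
\end{lemma}

\begin{proof}
Let $t_j=p_{(1)}+\dots+p_{(j)}$. Call $J$ a \emph{cut} if $J=K$ or $p_{(J+1)}\ge2t_J$, and let $\bar j$ be the first cut with $\bar j\ge j$. Since $t_{l+1}<3t_l$ when $l$ is not a cut,
\begin{equation}\label{eq:cut}
p_{(j)}\le t_j\le t_{\bar j}\le K3^Kp_{(j)} .
\end{equation}
We shall choose a small $0<\beta<\min\{\theta-1,\theta/2\}$ and then a large $\Lambda\ge1$. Consider the potential
\[
\Psi=\sum_{j=j_0}^K\Lambda^jV_j,\qquad V_j=t_j^{-s}t_1^{-b},
\]
in the two cases $(j_0,s,b)=(1,1+\beta,0)$ and $(j_0,s,b)=(2,\theta-\beta,\beta)$. In both, $\max\{b,\frac12\}\le s<\theta$.

\emph{Effect of one exchange.} Nothing changes if $|\Ls|=1$. Otherwise let $r\ge2$ be the largest rank in $\Ls$. A given value of $r$ has probability at most $Lp_{(r)}$, and each new value satisfies $p_k'\ge p_{(r)}\rho_k$. Let $q_1\le q_2$ be the two smallest new values in $\Ls$, and let $D=((t_1/q_1)^b-1)_+$. We claim that
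\begin{equation}\label{eq:three}
V_j'-V_j\le DV_j+\one\{j<\bar r\}\big(q_1^{-s}t_1^{-b}+q_2^{-s}q_1^{-b}\big)-\tfrac14V_j\one\{t_j'\ge2t_j,\ q_1\ge t_1\}.
\end{equation}
We always have $t_1'\ge\min\{t_1,q_1\}$, which proves \eqref{eq:three} when $t_j'\ge t_j$. If $j\ge\bar r$, then $t_j'=t_j$, because the first $\bar r$ agents keep their total and remain below all the others. Suppose then that $j<\bar r$ and $t_j'<t_j$. The new $j$ smallest entries must include a sampled agent, so $t_j'\ge q_1$. This gives $V_j'\le q_1^{-s}t_1^{-b}$ if $b=0$ or $q_1\ge t_1$. In the remaining case, $j\ge2$ and $q_1<t_1$. At most one entry of $p'$ is below $\min\{t_1,q_2\}$, so $V_j'\le\min\{t_1,q_2\}^{-s}q_1^{-b}$. Since $s\ge b$, we have $t_1^{-s}q_1^{-b}\le q_1^{-s}t_1^{-b}$, and \eqref{eq:three} follows.

\emph{The two positive terms.} By \eqref{eq:S1},
\[
\E[D\mid\Ls]=\int_0^1bu^{-b-1}\Prob(q_1<t_1u\mid\Ls)\,du\le Cb\,(t_1/p_{(r)})^\theta\le Cb\,t_1/p_{(r)} .
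\]
Summing over $r$ gives $\E D\le Cb\,t_1$, with $C$ independent of $\beta$. By \eqref{eq:S1} and \eqref{eq:S3}, the bracket in \eqref{eq:three} has conditional mean at most $C(\beta)p_{(r)}^{-s}t_1^{-b}$. After multiplication by $Lp_{(r)}$, this is at most $C(\beta)t_{\bar r}V_{\bar r}$ by \eqref{eq:cut}.

\emph{The negative term.} By \eqref{eq:S1}, there is $\rho_0>0$ such that all shares exceed $\rho_0$ with conditional probability at least $\frac12$. Put $x_0=\min\{\frac12,\kappa\rho_0/4\}$, and let $J$ be a cut with $t_J\le x_0$. The agent of rank $J$ has probability between $t_J/K$ and $\frac12$. By Assumption~\ref{as:design}, with probability at least $\kappa t_J/(4K)$ this agent is sampled and all new values exceed $\kappa\rho_0/2\ge2t_J$. Because $J$ is a cut, at most $J-1$ entries are then below $2t_J$. Hence $t_J'\ge2t_J$ and $q_1\ge t_1$.

\emph{Conclusion.} Charge the first term of \eqref{eq:three} to the cut $\bar j$, and the second to the cut $\bar r$, whose weight is at least $\Lambda^{j+1}$. This yields
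\[
\E\Psi'-\Psi\le\sum_{\text{cuts }J\ge j_0}\Lambda^Jt_JV_J\Big(C_1\beta+\frac{C(\beta)}\Lambda-c_0\one\{t_J\le x_0\}\Big),
\]
where $C_1$ and $c_0$ do not depend on $\beta$ or $\Lambda$. Choose $\beta$ and then $\Lambda$ so that the two positive terms total at most $c_0/2$. A cut with $t_J>x_0$ has $t_JV_J\le Ct_1^{-b}$. Keeping the negative term of the first cut at or above $j_0$, and using \eqref{eq:cut}, we get
\[
\E\Psi'-\Psi\le Ct_1^{-b}-c\,p_{(j_0)}^{1-s}\,t_1^{-b}.
\]
In particular $\E\Psi'\le C\Psi$, so $\Psi$ has a finite mean at every iteration. Sum over the iterations and use $\Psi\ge0$. The first case gives $\av{t_1^{-\beta}}\le C$. The second then gives $\av{p_{(2)}^{1-\theta+\beta}t_1^{-\beta}}\le C$, and $t_1\le p_{(2)}$ finishes the proof.
\end{proof}

\begin{theorem}[\textbf{Time spent at small probabilities}]\label{thm:occ}
Consider the exchange rule under Assumptions~\ref{as:design} and~\ref{as:score}. For a nonincreasing $\varphi:(0,1]\to[0,\infty)$, let $I(\varphi)=\int_0^1\varphi(x)x^{\theta-1}dx$. If $\theta>1$, then, with constants independent of $\varphi$,
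\begin{align}
\av{p_k\varphi(p_k)}&\le C\,I(\varphi)&&\text{for every agent $k$},\label{eq:occup}\\
\av{p_k\varphi(p_k)}&\ge c\,I(\varphi)&&\text{for critical $k$ and bounded $\varphi$}.\label{eq:occlow}
\end{align}
If $\theta\le1$, then every critical agent has $\av{p_k(1-p_k)}=0$.
\end{theorem}

\begin{proof}
Let $U_k$ be the indicator of $\{k\in\Ls,\ |\Ls|\ge2\}$, and let $\tau_k=\E U_k$. Then $\kappa p_k(1-p_k)\le\tau_k\le Lp_k$. The value $p_k$ changes only when $U_k=1$, so the sum of $U_k(\varphi(p_k')-\varphi(p_k))$ over the iterations telescopes. Hence
\begin{equation}\label{eq:flow}
\av{\tau_k\varphi(p_k)}\le\av{U_k\varphi(p_k')},\quad\text{with equality for bounded $\varphi$}.
\end{equation}

Let $\theta>1$, and let $r$ be the largest rank in $\Ls$. Integrating \eqref{eq:S1} over the level sets of $\varphi$ gives $\E[\varphi(p_k')\mid\Ls]\le Cp_{(r)}^{-\theta}I(\varphi)$ when $U_k=1$. Multiply by $Lp_{(r)}$ and sum over $r\ge2$. By Lemma~\ref{lem:second}, the right side of \eqref{eq:flow} is at most $CI(\varphi)$. This proves \eqref{eq:occup}, since $\tau_k\ge\kappa p_k/2$ when $p_k\le\frac12$, and $\varphi(p_k)\le\varphi(\frac12)\le CI(\varphi)$ otherwise.

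Now let $k$ be critical, $\varphi$ bounded and $\theta$ arbitrary. Since $p_k'\le\rho_k$, relations \eqref{eq:S2} and \eqref{eq:flow} give
\begin{equation}\label{eq:flow2}
L\av{p_k\varphi(p_k)}\ge c\,\av{\tau_k}\,I(\varphi).
\end{equation}
If $\theta>1$, then \eqref{eq:occup} with $\varphi(x)=x^{-1}\one\{x\le y\}$ gives $\av{\one\{p_{(1)}\le y\}}\le Cy^{\theta-1}\le\frac12$ for a small constant $y$. Thus $\av{\tau_k}\ge\kappa y^2/2$, and \eqref{eq:occlow} follows. If $\theta\le1$, take $\varphi(x)=\min\{1/x,n\}$ in \eqref{eq:flow2}. The left side is at most $L$, while $I(\varphi)\to\infty$ as $n\to\infty$. Hence $\av{\tau_k}=0$.
\end{proof}

\noindent For $\theta\le1$, some agent is therefore effectively absent almost all the time, although its probability is never zero. We can now determine the order of the error.

\begin{theorem}[\textbf{Exact order of the error under the exchange rule}]\label{thm:main}
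Consider Algorithm~\ref{alg} under Assumptions~\ref{as:risk}--\ref{as:score}, with $0<\mu\le\frac12$. Let
\begin{equation}
\psi(\mu)\eqdef\begin{cases}\mu,&\theta>2,\\ \mu\log(1/\mu),&\theta=2,\\ \mu^{\theta-1},&1<\theta<2.\end{cases}
\end{equation}
\begin{enumerate}
\item[(a)] If $\theta>1$, then $\MSD\le C\psi(\mu)$.
\end{enumerate}
Suppose further that at least one agent is critical and that the gradients have full support.
\begin{enumerate}
\item[(b)] If $\theta>1$, then $\MSD\ge c\,\psi(\mu)$.
\item[(c)] If $\theta\le1$ and $\sum_{k\in S}\nabla P_k(w^o)\ne0$ for every nonempty proper set $S$ of agents, then $\MSD\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Regard $\gamma=\mu/(Kx)$ as a function of $x$. For $\theta>1$, direct integration gives
\[
I(\min\{\gamma^2,\gamma\})\asymp I(\min\{\gamma^2,1\})\asymp\mu\psi(\mu),\qquad I(\one\{\gamma>\gamma_0\})\le C\gamma_0^{-\theta}\mu\psi(\mu).
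\]

(a) By \eqref{eq:occup}, $\av R\le C\mu\psi(\mu)$. Apply \eqref{eq:up}.

(b) We have $\gamma^2\one\{\gamma\le\gamma_0\}\ge\min\{\gamma^2,1\}-\one\{\gamma>\gamma_0\}$. Apply \eqref{eq:occlow} and \eqref{eq:occup} to a critical agent and fix $\gamma_0$ large enough. Then $\av N\ge c\mu\psi(\mu)$. Since $R\le\mu$, we also have $R\|\we\|\le\eta R+\mu\|\we\|^2/\eta$ for each $\eta>0$. Thus \eqref{eq:low} gives
\[
c\mu\psi(\mu)\le C(1+1/\eta)\,\mu\,\MSD+C\eta\,\mu\psi(\mu),
\]
and a small constant $\eta$ proves the claim.

(c) In this part, $C$ does not depend on $\gamma_0$ unless indicated. Let $\mathcal A=\{k:\gamma_k\le\gamma_0\}$. This set contains a most likely agent. By Theorem~\ref{thm:occ}, $\av{\one\{p_{(1)}\ge y\}}=0$ for every $y>0$, so $\mathcal A$ is a proper subset with average probability one.

An agent outside $\mathcal A$ is sampled with probability at most $L\mu/(K\gamma_0)$. Its entries into $\mathcal A$ alternate with its exits, so $\mathcal A$ changes at an average rate of at most $2L\mu/\gamma_0$. Fix a set $S$ and let $\chi=\one\{\mathcal A=S\}$. Averaging the identity $\chi'w'-\chi w=\chi\Delta+(\chi'-\chi)w'$ gives $\|\av{\chi\Delta}\|\le C\mu/\gamma_0$. On the other hand, when $\chi=1$,
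\[
\Big\|\E\Delta+\frac\mu K\sum_{k\in S}\nabla P_k(w^o)\Big\|\le C\Big(\frac\mu{\gamma_0}+N+\mu\|\we\|\Big).
\]
For $\|\we\|\le r_0$, this follows from \eqref{eq:lin} for $k\in S$ and from $p_k\|\Delta_k\|\le C\mu/\gamma_0$ for $k\notin S$. For $\|\we\|>r_0$, it holds because the left side is $O(\mu)$. By \eqref{eq:low}, $\av N\le C(\gamma_0)\mu\sqrt{\MSD}$. Multiply the display by $\chi$, average, and sum over the nonempty proper sets $S$. The result is
\[
\min_S\Big\|\sum_{k\in S}\nabla P_k(w^o)\Big\|\le\frac C{\gamma_0}+C(\gamma_0)\sqrt{\MSD}.
\]
Taking $\gamma_0$ large proves (c).
\end{proof}

\noindent Part (a) with $\theta>2$ extends the $O(\mu)$ guarantee to the implementable rule. It covers any score that is bounded away from zero and has a bounded third moment. Parts (b) and (c) show that a single agent with a noisier score changes the order of the error for the whole network. In case (c), reducing the step-size does not remove the error.

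\section{Importance Sampling: Derivation of Optimal Rules}

We now ask which use of recent reports is best. Suppose that each participant reports a vector that depends on its mini-batches and continuously on $w$. The server stores the list $z_k$ of the last $m$ reports of agent $k$, initialized arbitrarily. In place of \eqref{eq:exchange}, it uses a \emph{priority rule}
\begin{equation}\label{eq:priority}
p_k=\frac{f(z_k)}F,\qquad F\eqdef\sum_{\ell=1}^Kf(z_\ell).
\end{equation}
We call $f$ \emph{admissible} if it is uniformly continuous, bounded, and bounded away from zero. Let $h=1/f$, let $Z_k$ be a list of $m$ independent reports of agent $k$ at $w^o$, and put
\begin{equation}
a_k^2\eqdef\E\|\widehat g_k(w^o)\|^2_{H^{-1}},\qquad \|v\|_{H^{-1}}^2\eqdef v^\tran H^{-1}v .
\end{equation}

\subsection{Optimal Rules}

\begin{theorem}[\textbf{Steady-state error of a priority rule}]\label{thm:exact}
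Let Assumption~\ref{as:risk} hold and let $f$ be admissible. Suppose either that the $L$ draws are independent, or that they follow any design without replacement and all $\nabla P_k(w^o)=0$. Then every limit point of $\MSD/\mu$ as $\mu\to0$ equals
\begin{equation}\label{eq:exact}
\frac1{2LK^2}\left(\sum_{k=1}^K\frac1{\E h(Z_k)}\right)\left(\sum_{k=1}^Ka_k^2\,\frac{\E h(Z_k)^2}{\E h(Z_k)}\right)\Big(1+O\big(\sqrt{L/K}\big)\Big).
\end{equation}
The implied constant depends only on $m$ and $\sup f/\inf f$.
\end{theorem}

\begin{proof}
Normalize $\sup f=1$. Below, $o(1)$ refers to $\mu\to0$ with everything else fixed.

\emph{Step 1: reduction to $\av{1/p_k}$.} We adapt the standard weighted energy argument \cite{sayed}. Here $\gamma_k=O(\mu)$, so \eqref{eq:up} gives $\MSD=O(\mu)$. The change in squared distance during the local epochs is at most $2\|\we\|\gamma_k\bar\delta_k+\gamma_k^2\bar\delta_k^2$ in absolute value. Together with \eqref{eq:local} and convexity, this gives
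\[
\E\|\we'\|^4\le(1-4\mu\nu)\|\we\|^4+C(\mu^2\|\we\|^2+\mu^4),
\]
so $\av{\|\we\|^4}=O(\mu^2)$. Let $\mathcal V=\E\|(LK)^{-1}\sum_kn_k\widehat g_k(w^o)/p_k\|_{H^{-1}}^2$. From \eqref{eq:lin} and $\nabla P(w)=H\we+o(\|\we\|)$ we obtain, for every $\eta>0$,
\[
\Big|\E\|\we'\|_{H^{-1}}^2-\|\we\|_{H^{-1}}^2+2\mu\|\we\|^2-\mu^2\mathcal V\Big|
\le\eta\mu\|\we\|^2+C(\eta)\big(\mu\|\we\|^4+\mu^2\|\we\|+\mu^3\big).
\]
This remains true for $\|\we\|>r_0$, where the left side is $O(\mu)$. Averaging yields $\MSD/\mu=\frac12\av{\mathcal V}+o(1)$.

Without replacement the cross terms in $\mathcal V$ vanish, and $\mathcal V=(LK^2)^{-1}\sum_ka_k^2/p_k$. For independent draws, the same expression holds up to a factor $1+O(L/K)$, because $\sum_k\nabla P_k(w^o)=0$ and $\E n_k^2=Lp_k(1+(L-1)p_k)$. In both cases, $\pi_k\eqdef\Prob(k\in\Ls)=Lp_k+O(L^2/K^2)$. From here on, constants depend only on $m$ and $\inf f$.

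\emph{Step 2: concentration of $F$.} Let $\mathcal T_k\phi(z)$ be the mean of $\phi$ after the oldest report in $z$ is dropped and a fresh report at $w^o$ is appended. The jump process with generator $\mathcal G_k=f\cdot(\mathcal T_k-\mathrm{Id})$ has the stationary law $h(z)\Prob(Z_k\in dz)/\E h(Z_k)$. Under this law, $f$ has mean $\bar f_k=1/\E h(Z_k)$. Paths with exactly $m$ jumps show that the transition law at time one dominates $e^{-1}(\inf f)^m/m!$ times the law of $Z_k$. By Doeblin's theorem,
\[
y_k(t,z)\eqdef e^{t\mathcal G_k}f(z)-\bar f_k\quad\text{satisfies}\quad|y_k(t,z)|\le Ce^{-ct}.
\]
Put $Y(t)=\sum_ky_k(t,z_k)$, $V=\int_0^\infty Y(t)^2dt$ and $\bar F=\sum_k\bar f_k$. Then $Y(0)=F-\bar F$.

Suppose for a moment that the new reports are computed at $w^o$. Then $|Y'(t)-Y(t)|\le CLe^{-ct}$ and
\[
\E[Y'(t)-Y(t)]=\sum_k\pi_k(\mathcal T_k-\mathrm{Id})y_k(t,z_k)=\frac LF\,\partial_tY(t)+O(L^2/K)e^{-ct}.
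\]
Since $|Y(t)|\le CKe^{-ct}$ and $\int_0^\infty2Y\partial_tY\,dt=-Y(0)^2$, it follows that
\[
\E V'-V\le-\frac LF(F-\bar F)^2+CL^2 .
\]
The operators $\mathcal T_k$ and $e^{t\mathcal G_k}$ preserve bounded uniformly continuous functions, so $V$ is such a function of the stored lists. Computing the reports at $w$ instead thus changes $\E V'$ by at most a bounded function of $w$ that tends to zero at $w^o$. Its average is $o(1)$, because $\MSD\to0$. Hence $\av{(F-\bar F)^2}\le CLK+o(1)$. As $F\asymp\bar F\asymp K$,
\begin{equation}\label{eq:conc}
\av{|F/\bar F-1|}\le C\sqrt{L/K}+o(1).
\end{equation}

\emph{Step 3: the stored reports.} For bounded uniformly continuous $\phi$, the same continuity argument turns $\av{\phi(z_k')-\phi(z_k)}=0$ into $\av{\pi_k\phi(z_k)}=\av{\pi_k\mathcal T_k\phi(z_k)}+o(1)$. Iterating $m$ times gives
\[
\av{\pi_k\phi(z_k)}=\av{\pi_k}\,\E\phi(Z_k)+o(1).
\]
Divide the identity for $\phi=h^2$ by the one for $\phi=h$. Since $\pi_kh(z_k)=(L/F)(1+O(L/K))$, relation \eqref{eq:conc} yields
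\[
\av{1/p_k}=\av{Fh(z_k)}=\bar F\,\frac{\E h(Z_k)^2}{\E h(Z_k)}\Big(1+O\big(\sqrt{L/K}\big)\Big)+o(1).
\]
Substitution into Step 1 proves \eqref{eq:exact}.
\end{proof}

\noindent An agent is thus visited according to the \emph{harmonic} mean of its priorities, and its noise is amplified by their second negative moment. By comparison, $\sum_ka_k^2/p_k$ is minimized by the ideal probabilities $p_k\propto a_k$, which give the leading constant $(\sum_ka_k)^2/(2LK^2)$.

To compare rules, let the agents differ in scale, so that $Z_k$ has the law of $a_kZ$. We assume that $Z$ has a log-concave density $q$ on $[0,\infty)^\theta$ that is largest at the origin. The integer $\theta$ counts the stored numbers, and it is also the lower-tail exponent of $\|Z\|$. The \emph{Gaussian case} is that of independent absolute values of standard normal variables.

Let $K\to\infty$ with $L/K\to0$, and let the bounded scales $a_k$ have a limiting law, that of a variable $a>0$. The ratio of \eqref{eq:exact} to the ideal constant tends to
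\begin{equation}\label{eq:ratio}
\Rr(f,a)\eqdef\frac{1}{(\E a)^2}\;\E\!\left[\frac1{h_1(a)}\right]\E\!\left[\frac{a^2h_2(a)}{h_1(a)}\right],\qquad h_j(a)\eqdef\int h(az)^jq(z)\,dz .
\end{equation}
For $G\ge2$, define the minimax loss
\begin{equation}
\Rr^\star(G)\eqdef\sup_{a\le G\,\E a}\ \inf_{f\text{ admissible}}\Rr(f,a).
\end{equation}
The rule may depend on the law of $a$, which strengthens the lower bounds below. Uniform sampling has loss $\E a^2/(\E a)^2\le G$. Its loss is at least $G/4$ for the population
\begin{equation}\label{eq:twopoint}
\Prob(a=G)=1/G,\qquad\Prob(a=1)=1-1/G.
\end{equation}
Thus $G$ measures the largest possible gain from importance sampling.

\begin{theorem}[\textbf{Minimax optimal priority rules}]\label{thm:minimax}
The following hold with constants that depend only on $q$. The rules are written in units in which $\E a=1$.
\begin{enumerate}
\item[(a)] If $\theta=1$, then $\Rr^\star(G)\asymp\sqrt G$. This order is attained by clipping $z$ to $[1,\sqrt G]$.
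\item[(b)] If $\theta=2$, then $\Rr^\star(G)\asymp\log G$. This order is attained by clipping $\|z\|$ to $[1,G]$.
\item[(c)] If $\theta\ge3$, then $\Rr^\star(G)\le c^\star$ for all $G$, and $\Rr^\star(G)\to c^\star$ as $G\to\infty$, where
\begin{equation}
c^\star\eqdef\inf_g\frac{\E g(Z)^2}{(\E g(Z))^2}<\infty .
\end{equation}
The infimum is over nonzero $g\ge0$ in $L^2(q)$ that are homogeneous of degree $-1$. In the Gaussian case,
\begin{equation}\label{eq:cstar}
c^\star=\frac{2\,\Gamma(\theta/2)^2}{(\theta-2)\,\Gamma((\theta-1)/2)^2},
\end{equation}
and this loss is achieved for every population by $f(z)=\|z\|$, as a limit of its clipped versions.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The rules in (a) and (b) satisfy $\min\{1,1/\|z\|\}\le h\le1$. Hence $h_1(a)\ge c/(1+a)$ and $\E[1/h_1(a)]\le C$. In (a), boundedness of $q$ gives $h_2(a)\le1/G+C/a$, while $h_1(a)\ge G^{-1/2}$. As $a\le G$, we get $a^2h_2/h_1\le Ca\sqrt G$. In (b), $h_2(a)\le G^{-2}+Ca^{-2}\log(2+a)$, so $a^2h_2/h_1\le Ca\log G$ for $a\ge1$. For $a<1$, the bound $h\le1$ gives $a^2h_2/h_1\le a$. Taking expectations proves both upper bounds.

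In (c), $\E\|Z\|^{-2}<\infty$. By density, it suffices to consider $g(z)=\zeta(z/\|z\|)/\|z\|$ with $\zeta$ continuous and positive. Let $h$ be $g$ clipped to $[\epsilon,1/\epsilon]$, so that $1/h$ is admissible. As $\epsilon\to0$, we have $h_j(a)\to a^{-j}\E g(Z)^j$. Moreover, $h_1(a)\ge c/(1+a)$ and $a^2h_2(a)\le a^2+\E g(Z)^2$, uniformly in $\epsilon\le1$. By dominated convergence, $\Rr\to\E g(Z)^2/(\E g(Z))^2$. Thus $\Rr^\star(G)\le c^\star$.

In the Gaussian case, $\|Z\|$ is a chi variable independent of $Z/\|Z\|$, so a constant $\zeta$ is optimal. Then \eqref{eq:cstar} follows from
\[
\E\|Z\|^{-2}=\frac1{\theta-2},\qquad \E\|Z\|^{-1}=\frac{\Gamma((\theta-1)/2)}{\sqrt2\,\Gamma(\theta/2)} .
\]

\emph{Lower bound in (a).} For the population \eqref{eq:twopoint},
\begin{equation}\label{eq:tp}
\Rr\ge\frac G8\,\frac{h_2(G)}{h_1(G)\,h_1(1)}.
\end{equation}
The density $q$ is nonincreasing along rays, so
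\[
h_2(G)=G^{-1}\int h(x)^2q(x/G)\,dx\ge h_2(1)/G\ge h_1(1)^2/G .
\]
Also $h_1(G)\le\sqrt{h_2(G)}$. Hence $\Rr\ge\sqrt G/8$.

\emph{A population for (b) and (c).} Let $a$ have a density proportional to $a^{-2}$ on $[1,G]$, and put $U=\log G$. Define
\[
D_uh(z)=e^uh(e^uz),\qquad\alpha(u)=\E D_uh(Z),\qquad v(u)=\E(D_uh(Z))^2 .
\]
The substitution $a=e^u$ in \eqref{eq:ratio} gives
\begin{equation}
\Rr=A_1A_2,\qquad A_1=\frac1U\int_0^U\frac{du}{\alpha(u)},\qquad A_2=\frac1U\int_0^U\frac{v(u)}{\alpha(u)}\,du .
\end{equation}

\emph{Lower bound in (b).} For a unit vector $\omega$, log-concavity gives $q((r+t)\omega)\,q(0)\le q(r\omega)\,q(t\omega)$. A log-concave density has exponential tails, so $\int_r^\infty q(t\omega)\,dt\le Cq(r\omega)$. With $a=e^u$ and $\theta=2$, we have $v(u)=\int h(x)^2q(x/a)\,dx$. The Cauchy--Schwarz inequality gives
\[
\alpha(u)^2=\frac1{a^2}\Big(\int h(x)q(x/a)\,dx\Big)^2\le\frac{\E\|Z\|^{-1}}a\int h(x)^2\|x\|\,q(x/a)\,dx .
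\]
Integrate in $u$ and substitute $t=\|x\|/a$. This yields the Hardy-type inequality
\[
\Phi(u)\eqdef\int_0^u\alpha(s)^2ds\le C\int h(x)^2\int_{\|x\|e^{-u}}^\infty q\Big(\frac{tx}{\|x\|}\Big)dt\,dx\le Cv(u).
\]
Two applications of H\"older's inequality now give
\begin{align*}
\frac U2&=\int_0^{U/2}\Big(\frac1\alpha\Big)^{2/3}(\alpha^2)^{1/3}du\le(UA_1)^{2/3}\,\Phi(U/2)^{1/3},\\
\frac U2&=\int_{U/2}^U\Big(\frac\Phi\alpha\Big)^{2/3}\Big(\frac{\alpha^2}{\Phi^2}\Big)^{1/3}du\le(CUA_2)^{2/3}\,\Phi(U/2)^{-1/3},
\end{align*}
where we used that $\alpha^2/\Phi^2$ is the derivative of $-1/\Phi$. Their product shows that $A_1A_2\ge cU$.

\emph{Lower bound in (c).} We average over dilations, as in the Hunt--Stein theorem \cite{lehmann}. Let $\ell\le c^\star$ be the limit of the nondecreasing function $\Rr^\star(G)$. For each $U$, choose a rule with $\Rr\le\ell+1/U$, and multiply $h$ by a constant so that $A_1=A_2$. For nonzero $g\ge0$ in $L^2(q)$, put
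\[
\mathcal J(g)=\frac{1+\|g\|_2^2}{\E g(Z)} .
\]
This functional is convex, its sublevel sets are closed, and $\mathcal J(g)\ge\|g\|_2$. Moreover, $\int_0^U\mathcal J(D_uh)\,du=2U\sqrt{\Rr}$. For large $U$ there are therefore unit intervals $[u_1-1,u_1]\subset[0,\sqrt U]$ and $[u_2-1,u_2]\subset[U-\sqrt U,U]$ over which the integral of $\|D_uh\|_2$ is $O(\sqrt U)$.

Let $g_U$ be the average of $D_uh$ over $[u_1,u_2]$. By Jensen's inequality, $\mathcal J(g_U)\le2\sqrt\ell+o(1)$. For $0\le t\le1$, the difference $D_{-t}g_U-g_U$ involves only the two unit intervals, so its norm is $O(U^{-1/2})$. The operator $D_{-t}$ is bounded on $L^2(q)$, because $q$ is nonincreasing along rays. A weak limit point $g$ of the bounded family $g_U$ consequently satisfies $\mathcal J(g)\le2\sqrt\ell$ and $D_{-t}g=g$, first for $t\le1$ and then for all $t\ge0$. By Fubini's theorem, $g$ agrees $q$-almost everywhere with a function that is homogeneous of degree $-1$. Hence
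\[
2\sqrt\ell\ge\mathcal J(g)\ge\frac{2\|g\|_2}{\E g(Z)}\ge2\sqrt{c^\star}. \qedhere
\]
\end{proof}

\noindent The Gaussian constant \eqref{eq:cstar} is $\pi/2$ for $\theta=3$, $4/\pi$ for $\theta=4$, and $1+1/(2\theta)+O(\theta^{-2})$ for large $\theta$. Three stored samples are therefore necessary and sufficient for a priority rule to stay within a constant factor of the ideal error at every level of heterogeneity.

\subsection{Practical Consequences}

The usual protection against small scores is to add a constant to them, which amounts to mixing the probabilities with the uniform distribution. With one stored sample, this recovers almost none of the possible gain. For the unbounded rule below, \eqref{eq:ratio} is the limit of its values for $\min\{f,n\}$ as $n\to\infty$.

\begin{proposition}[\textbf{Limits of mixing with the uniform distribution}]
Let $\theta=1$ and $f(z)=z+\epsilon$. For the population \eqref{eq:twopoint} and every $\epsilon>0$, we have $\Rr(f,a)\ge cG/\log G$, where $c$ depends only on $q$.
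\end{proposition}

\begin{proof}
Splitting the integral at $z=1$ gives $h_1(a)\le(C/a)\log(1+a/\epsilon)$. If $\epsilon\le G$, then $h_2(G)\ge\Prob(Z\le\epsilon/G)/(4\epsilon^2)\ge c/(\epsilon G)$. By \eqref{eq:tp},
\[
\Rr\ge\frac{cG}{\epsilon\log(1+1/\epsilon)\,\big(\log G+\log(1+1/\epsilon)\big)}\ge\frac{cG}{\log G}.
\]
If $\epsilon>G$, then $h_2(G)/h_1(G)\ge h_1(G)\ge c/\epsilon$ and $h_1(1)\le1/\epsilon$, so \eqref{eq:tp} gives $\Rr\ge cG$.
\end{proof}

\noindent On this population, the ideal probabilities improve on uniform sampling by a factor of order $G$, while the best mixture improves on it by only $O(\log G)$. The rule of Theorem~\ref{thm:minimax}(a) gains a factor of order $\sqrt G$ because it also caps the \emph{large} priorities. Visiting an important agent less often gives it fewer chances to report a misleadingly small value.

\section{Application to Linear Regression}

We evaluate the results on a streaming, unregularized version of the regression model in \cite{rizk}. Agent $k$ observes independent samples
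\begin{equation}
d=uw_k^o+v,\qquad Q_k(w;u,d)=(d-uw)^2 .
\end{equation}
Here $u$ is a centered Gaussian row vector with nonsingular covariance in dimension $M\ge2$, and $v$ is independent centered Gaussian noise of variance $\sigma_k^2>0$. With $E_k$ epochs and batch size $B_k$, the agent uses $\theta_k=E_kB_k$ samples per iteration. Let $\nabla Q_{k,b}$ be their gradients at $w$. When both terms of the score in \cite{rizk} are estimated from these samples, it becomes
\begin{equation}
\xi_k^2=\frac6{\theta_k^2}\sum_{b=1}^{\theta_k}\|\nabla Q_{k,b}\|^2+\Big(3+\frac6{\theta_k}\Big)\|\widehat g_k(w)\|^2\asymp\max_b\|\nabla Q_{k,b}\|^2 .
\end{equation}

Each gradient has norm $2\|u\|\,|d-uw|$. Given $u$, the residual has a bounded density, which is bounded below near zero when $\|u\|\le1$ and $w\in\W$. Since $\E\|u\|^{-1}<\infty$, it follows that $\Prob(\|\nabla Q_{k,b}\|\le x)\asymp x$ for $x\le1$. Hence $\Prob(\xi_k\le x)\asymp x^{\theta_k}$, uniformly on $\W$. All positive moments are finite and the gradients have full support. Theorem~\ref{thm:main} therefore applies with $\theta=\min_k\theta_k$, under either design, and gives
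\begin{equation}
\MSD\asymp\begin{cases}\mu,&\min_kE_kB_k\ge3,\\ \mu\log(1/\mu),&\min_kE_kB_k=2,\\ 1,&\min_kE_kB_k=1.\end{cases}
\end{equation}
The last line requires the condition of Theorem~\ref{thm:main}(c). It excludes only finitely many proper linear subspaces of local models $(w_1^o,\dots,w_K^o)$. Uniform sampling has error $O(\mu)$ in all three cases, by \eqref{eq:up}.

For the priority rules, suppose that the agents share the same model, regressor covariance and sample count $n=E_kB_k$, and that they report their absolute residuals. Then $a_k^2=2M\sigma_k^2/n$. Up to a common scale, this is the Gaussian case of Theorem~\ref{thm:minimax} with $\theta=mn$.

\section{Conclusion}

When probabilities are learned from the agents that they select, the error is governed by the lower tail of the scores. We found the exact order of the error for the exchange rule of ISFedAvg, the leading constant for priority rules, and the minimax priority rule. In both settings, three samples mark the threshold for reliable importance sampling.

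The results concern time-averaged errors of the projected algorithm with a fixed data-level design. The lower bounds require scores that can be arbitrarily small, as with streaming data. The minimax bounds apply to rules of the form \eqref{eq:priority}, and not to samplers that retain their whole history. The leading constant of the exchange rule for $\theta>2$ remains open.

\begin{thebibliography}{99}

\bibitem{needell} D. Needell, N. Srebro, and R. Ward, ``Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,'' in \emph{Proc. NIPS}, 2014.

\bibitem{zhaozhang} P. Zhao and T. Zhang, ``Stochastic optimization with importance sampling for regularized loss minimization,'' in \emph{Proc. ICML}, 2015.

\bibitem{yuan} K. Yuan, B. Ying, S. Vlaski, and A. H. Sayed, ``Stochastic gradient descent with finite samples sizes,'' in \emph{Proc. IEEE MLSP}, 2016.

\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

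\bibitem{rizk} E. Rizk, S. Vlaski, and A. H. Sayed, ``Optimal importance sampling for federated learning,'' arXiv:2010.13600, 2020.

\bibitem{rizkj} E. Rizk, S. Vlaski, and A. H. Sayed, ``Federated learning under importance sampling,'' arXiv:2012.07383, 2020.

\bibitem{schaul} T. Schaul, J. Quan, I. Antonoglou, and D. Silver, ``Prioritized experience replay,'' in \emph{Proc. ICLR}, 2016.

\bibitem{loshchilov} I. Loshchilov and F. Hutter, ``Online batch selection for faster training of neural networks,'' arXiv:1511.06343, 2015.

\bibitem{chen} W. Chen, S. Horv\'ath, and P. Richt\'arik, ``Optimal client sampling for federated learning,'' \emph{Trans. Machine Learning Research}, 2022.

\bibitem{delta} L. Wang, Y. Guo, T. Lin, and X. Tang, ``DELTA: Diverse client sampling for fasting federated learning,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2205.13925.

\bibitem{srg} A. El Hanchi and D. A. Stephens, ``Stochastic reweighted gradient descent,'' arXiv:2103.12293, 2021.

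\bibitem{borsos} Z. Borsos, A. Krause, and K. Y. Levy, ``Online variance reduction for stochastic optimization,'' in \emph{Proc. COLT}, 2018.

\bibitem{osmd} B. Zhao \emph{et al.}, ``Adaptive client sampling in federated learning via online learning with bandit feedback,'' arXiv:2112.14332, 2021.

\bibitem{bouchaud} J.-P. Bouchaud, ``Weak ergodicity breaking and aging in disordered systems,'' \emph{J. Phys. I France}, vol.~2, pp.~1705--1713, 1992.

\bibitem{kmp} C. Kipnis, C. Marchioro, and E. Presutti, ``Heat flow in an exactly solvable model,'' \emph{J. Stat. Phys.}, vol.~27, pp.~65--74, 1982.

\bibitem{cai} Y. Cai and A. Rafi, ``On the performance of the Neyman allocation with small pilots,'' \emph{J. Econometrics}, 2024.

\bibitem{starr} N. Starr and M. Woodroofe, ``Remarks on sequential point estimation,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~63, pp.~285--288, 1969.

\bibitem{hartley} H. O. Hartley and J. N. K. Rao, ``Sampling with unequal probabilities and without replacement,'' \emph{Ann. Math. Statist.}, vol.~33, pp.~350--374, 1962.

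\bibitem{sayed} A. H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol.~7, pp.~311--801, 2014.

\bibitem{lehmann} E. L. Lehmann and J. P. Romano, \emph{Testing Statistical Hypotheses}, 3rd ed. Springer, 2005.

\end{thebibliography}
\end{document}
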